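\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Back}{\mathsf{Back}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prdim}{PRDim}
\DeclareMathOperator{\Ldim}{LDim}

\title{Differential Privacy from Imperfect Randomness\\ via Correlated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) algorithms are usually analyzed assuming perfect random bits. We study Santha--Vazirani sources, in which an adversary who has seen the earlier bits sets the probability of each new bit anywhere in $[\frac{1-\gamma}{2},\frac{1+\gamma}{2}]$. Such sources support neither deterministic extraction nor encryption. Dodis, L\'opez-Alt, Mironov and Vadhan (2012) showed that they do suffice to answer one low-sensitivity query privately, which left open what else can be done with them.

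We answer this question for all tasks on finite domains. Let $c=\log_2\frac{2}{1+\gamma}$. At constant failure probability, $\eps$-DP with a Santha--Vazirani source is equivalent to $\Theta(\eps^{1/c})$-DP with perfect randomness. The same holds for $(\eps,\delta)$-DP, up to a polynomial change in $\delta$. The constants do not depend on the dimension, on the number of outputs, or on the amount of randomness used.

The main step is a black-box, computationally inefficient transformation. Following the user-level learners of Ghazi, Kumar and Manurangsi, it spends almost all of its randomness on public correlated sampling and leaves privacy to a small selection step.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKMMN06} requires that the output distribution of an algorithm change little when one person's data changes; see~\cite{DR14,Vad17} for background. Every useful DP algorithm is randomized, and its privacy proof depends on the exact distribution of its coins. Large deployments consume a great many coins, and their quality is a practical concern~\cite{GL20}.

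A standard model of defective coins is due to Santha and Vazirani~\cite{SV86}. In a \emph{$\gamma$-SV source}, each bit equals $1$ with probability between $\frac{1-\gamma}{2}$ and $\frac{1+\gamma}{2}$, conditioned on the earlier bits. The algorithm knows $\gamma$ but not the source. No deterministic procedure extracts even one nearly unbiased bit from all such sources. They are good enough to simulate randomized decision algorithms~\cite{VV85,CG88}, but not for encryption, commitment or secret sharing~\cite{DOPS04}.

Dodis, L\'opez-Alt, Mironov and Vadhan~\cite{DLMV12} asked on which side of this divide DP falls. They showed that additive-noise mechanisms fail under SV sources. They also gave a rounded and carefully sampled Laplace mechanism that answers one low-sensitivity query for every $\gamma<1$. Dodis and Yao~\cite{DY15} later ruled out DP for several less structured families of sources.

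These results leave open the power of the SV model itself. For instance, does the $\sqrt d$ error of the Gaussian mechanism on $d$ queries survive? Is every privately learnable class still learnable, and with how many samples? One cannot simply combine copies of the one-query mechanism, because composition fails under SV sources (Section~\ref{sec:overview}). To our knowledge, no general transformation and no characterization were known.

In this paper we give both. The approach comes from Ghazi, Kumar and Manurangsi~\cite{GKM21}, who studied learning with few users. Their users run correlated sampling on \emph{public} coins in order to reach the same hypothesis, and a private selection step then releases it. This separates two uses of randomness: a large public part that creates agreement, and a small secret part that creates privacy. We show that each part can be run on an SV source.

\subsection{Our Results}

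Fix $\gamma\in(0,1)$ throughout, and let
\[
c:=\log_2\frac{2}{1+\gamma}\in(0,1).
\]
We call a mechanism \emph{robustly $(\eps,\delta)$-DP} if it is $(\eps,\delta)$-DP under every $\gamma$-SV source. The sets of datasets and outputs are finite, and the neighboring relation is arbitrary. (Formal definitions are in Section~\ref{sec:prelim}.)

Our first result makes any DP mechanism robust.

\begin{theorem}\label{thm:main}
There is a constant $C=C(\gamma)$ such that the following holds. Let $\eps\in(0,1]$, $\delta\in[0,1]$, $\beta\in(0,1/2]$, and put
\[
\ell=\log_2(2/\beta),\qquad \eps_0=\eps^{1/c}/\ell^{C},\qquad \delta_0=(\delta/\ell)^C .
\]
For every mechanism $\M$ that is $(\eps_0,\delta_0)$-DP with uniform coins, there is a robustly $(\eps,\delta)$-DP mechanism $\M'$ such that, for every dataset $D$ and every set $E$ of outputs,
\[
\Pr[\M(D)\in E]\le\beta^C\quad\Longrightarrow\quad \Pr[\M'(D)\in E]\le\beta\ \text{ under every $\gamma$-SV source.}
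\]
\end{theorem}

Here $E$ should be thought of as the set of inaccurate answers. The mechanism $\M'$ does not need to know $E$ or to recognize its elements. None of the losses depends on the size of the problem. Moreover, pure DP ($\delta=0$) stays pure.

Our second result shows that the change from $\eps$ to $\eps^{1/c}$ is forced for every mechanism.

\begin{theorem}\label{thm:converse}
There is a constant $C=C(\gamma)$ such that, for all $\eps\in(0,1]$ and $\delta\in[0,1]$, every robustly $(\eps,\delta)$-DP mechanism is $(C\eps^{1/c},C\delta)$-DP when run on uniform coins.
\end{theorem}

Together, the two theorems determine the cost of SV randomness. For a given task, let $n(\eps,\delta,\beta)$ be the least number of records with which an $(\eps,\delta)$-DP mechanism with uniform coins solves it with failure probability at most $\beta$. Let $n_\gamma(\eps,\delta,\beta)$ be the same quantity when privacy and accuracy must hold under all $\gamma$-SV sources.

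\begin{corollary}\label{cor:tasks}
There is a constant $C=C(\gamma)$ such that, for every task and all $\eps,\delta,\beta,\ell$ as in Theorem~\ref{thm:main},
\[
n\big(C\eps^{1/c},\,C\delta,\,\beta\big)\ \le\ n_\gamma(\eps,\delta,\beta)\ \le\ n\big(\eps^{1/c}/\ell^C,\,(\delta/\ell)^C,\,\beta^C\big).
\]
\end{corollary}

Table~\ref{tab:summary} lists some consequences. In each row, at constant $\eps$, the bound for SV sources is within a constant factor of the bound for uniform coins.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|l|}
\hline
Task & Privacy & Uniform coins & $\gamma$-SV coins (Corollary~\ref{cor:tasks})\\
\hline
All $d$ attribute means & pure & $\Theta(d/\eps)$ \cite{HT10,SU16} & $\Theta(d/\eps^{1/c})$\\
All $d$ attribute means & approx. & $O(\sqrt{d\log d\log(1/\delta)}/\eps)$ \cite{DR14} & $O(\sqrt{d\log d\log(1/\delta)}/\eps^{1/c})$\\
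Attribute of near-top mean & pure & $\Theta((\log d)/\eps)$ \cite{MT07,Vad17} & $\Theta((\log d)/\eps^{1/c})$\\
\hline
PAC learning & pure & $\Theta(\prdim/\eps)$ \cite{BNS19} & $\Theta(\prdim/\eps^{1/c})$\\
PAC learning & approx. & $(\Ldim\cdot\log\frac1\delta)^{O(1)}/\eps$ \cite{GGKM21} & $(\Ldim\cdot\log\frac1\delta)^{O(1)}/\eps^{1/c}$\\
User-level PAC learning & approx. & $O(\log(1/\delta)/\eps)$ \cite{GKM21} & $O(\log(1/\delta)/\eps^{1/c})$\\
\hline
\end{tabular}
\caption{Number of records needed when the error and the failure probability are small constants, $\delta\le 0.1$, and $\eps$ is below a constant depending on $\gamma$. In the first three rows, a record has $d\ge2$ binary attributes. $\prdim$ and $\Ldim$ are the probabilistic representation dimension and the Littlestone dimension. In the last row, a record is a user holding $\Ldim^{O(1)}$ samples.}
\label{tab:summary}
\end{table}

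\subsection*{Comparison with Earlier Work}

Besides the overall design from~\cite{GKM21}, our proofs build on the following.
\begin{itemize}
\item \textbf{Privacy with SV sources.} The model is that of~\cite{DLMV12}. That paper identified \emph{consistent sampling} as necessary: neighboring datasets must mostly produce the same output on the same coins. It also showed how to achieve this by reading the source as a binary expansion, and the exponent $c$ arises in its analysis. Lemma~\ref{lem:interval} is a version of that argument. For a single query their mechanism remains preferable, since it is explicit and allows an unbounded range.
\item \textbf{Condensers.} Doron, Moshkovitz, Oh and Zuckerman~\cite{DMOZ23} showed that SV sources, and more general ones, can be deterministically condensed to a constant entropy gap. Lemma~\ref{lem:condense} is a non-explicit form of this phenomenon. We give a short direct proof of the form we need.
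\item \textbf{Private sampling and selection.} Raising the scores of an exponential race to a power, so that privacy survives publication of the race, is the idea of the Poisson private representation of Liu, Chen, \"Ozg\"ur and Li~\cite{LCOL24}. That work assumes perfect coins. Our selection step combines isolation by hashing~\cite{VV86} with a margin test in the spirit of propose-test-release~\cite{DL09}.
\item \textbf{Randomness complexity.} Canonne, Su and Vadhan~\cite{CSV25} and Hopkins and Moran~\cite{HM25} study how \emph{many} perfect bits DP needs. Such bounds do not imply robustness, as an SV source supplies no nearly unbiased bit.
\end{itemize}

\subsection{Proof Overview}\label{sec:overview}

We focus on Theorem~\ref{thm:main}. A condenser turns an SV source into coins under which rare events remain rare. This is enough for accuracy. It is not enough for privacy, since the ratio of two small probabilities can change by an unbounded factor.

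We therefore treat the condensed coins as public, and use them for correlated sampling from the output distribution of $\M(D)$. We keep the scores of all candidates in the sampling procedure, and normalize them to a weight vector $w$. However spread out $\M(D)$ is, a few candidates typically carry most of $w$. If $\M$ is pure DP, then neighboring datasets give multiplicatively close weights for \emph{every} value of the public coins. It remains to select a candidate privately from $w$.

The obstacle is that two private steps cannot be run one after the other. Let $a=\frac{1+\gamma}2$. Suppose that a mechanism reads a fixed-precision number $U\in[0,1)$ and reports whether $U<t$, where $t$ depends on the data. It then reports whether the next $h$ bits are all zero, which does not involve the data at all. Let a neighboring dataset have threshold $t'\in(0,t)$, with $t$ and $t'$ on the grid of $U$. Consider the source that makes $U$ uniform, and then leans towards $0$ if $t'\le U<t$ and towards $1$ otherwise. The answer ``yes, yes'' has probability at least $(t-t')a^h$ on one dataset and $t'(1-a)^h$ on the other. The ratio is unbounded as $h$ grows.

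Our selection step thus uses a single secret number $U$, which is read last. It first picks a level $J$ and a bucket of a hash function with about $4^J$ buckets. If one candidate dominates the bucket, it is released when $U$ falls below a threshold that grows with its margin. The threshold must vanish at ties. This causes an additive error, which pure DP does not allow. We absorb the error using the other levels. A candidate $z$ is isolated and released at level about $\log(1/w_z)$ with probability $\Omega(w_z^K)$ under every source, for a constant $K$. This lower bound does not depend on how steep the threshold function is. We can therefore make the function steep enough that the additive error for $z$ is a small fraction of $w_z^K$.

Theorem~\ref{thm:converse} rests on a reverse H\"older inequality: an SV source can raise the mean of a nonnegative function to its $L^{1/c}$ norm. We apply it to a function that marks the coins on which two neighboring runs are likely to disagree.

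\section{Preliminaries}\label{sec:prelim}

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$. We write $a=\frac{1+\gamma}{2}=2^{-c}$ and define $\bar c$ by $1-a=2^{-\bar c}$. Let $x_+=\max\{x,0\}$. For a nonnegative vector $p$, let $p(E)=\sum_{z\in E}p_z$. We write $p\approx_\xi p'$ if $e^{-\xi}p'_z\le p_z\le e^{\xi}p'_z$ for all $z$.

\begin{defn}[SV Source~\cite{SV86}]
A distribution $\nu$ on sequences $r\in\{0,1\}^{\mathbb N}$ is a \emph{$\gamma$-SV source} if $\Pr_\nu[r_i=1\mid r_1,\dots,r_{i-1}]\in[1-a,a]$ for every $i$ and every prefix.
\end{defn}

From now on, ``source'' means $\gamma$-SV source. The uniform distribution $\mu$ is a source. Conditioned on any prefix, the remaining bits of a source again form a source. Each prefix of length $t$ has probability between $2^{-\bar ct}$ and $2^{-ct}$.

Fix a finite set of datasets with a symmetric \emph{neighboring} relation, and a finite set $Z$ of outputs. A \emph{mechanism} $\M(D;r)$ is a deterministic procedure that reads the bits of $r$ in order and outputs an element of $Z$. It must halt with probability one under every source that it is run on. We place no computational restriction on it.

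\begin{defn}[DP and Robust DP~\cite{DMNS06,DKMMN06,DLMV12}]
A mechanism $\M$ is \emph{$(\eps,\delta)$-DP under $\nu$} if, for all neighboring $D,D'$ and all $E\subseteq Z$,
\[
\Pr_{r\sim\nu}[\M(D;r)\in E]\le e^\eps\Pr_{r\sim\nu}[\M(D';r)\in E]+\delta .
\]
It is \emph{robustly $(\eps,\delta)$-DP} if this holds for every source $\nu$.
\end{defn}

\subsection{Correlated Sampling}\label{sec:cs}

A correlated sampling strategy draws from a given distribution in such a way that close distributions usually yield the same sample on the same coins~\cite{Bro97,KT02,Hol07}. We use the \emph{exponential race}. Its coins are independent rate-one exponential variables $T=(T_z)_{z\in Z}$. On a distribution $p$, it returns the minimizer $z^*$ of $T_z/p_z$. Let $t^*$ denote the minimum. We use two standard facts.
\begin{itemize}
\item The winner $z^*$ has distribution $p$, and $t^*$ is a rate-one exponential variable.
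\item Conditioned on $(z^*,t^*)$, the variables $T_z-p_zt^*$ for $z\ne z^*$ are independent rate-one exponential variables.
\end{itemize}

\subsection{Binary Expansions of a Source}

\begin{lemma}[cf.~\cite{DLMV12}]\label{lem:interval}
Let $r$ be drawn from a source, let $U=\sum_{i\ge1}r_i2^{-i}$, and let $I$ be an interval of length $|I|$.
\begin{enumerate}
\item[(i)] $\Pr[U\in I]\le4|I|^c$.
\item[(ii)] If $I\subseteq[0,x]$ with $0<x\le1$, then $\Pr[U\in I]\le\frac{4}{1-a}\,(|I|/x)^c\,\Pr[U<x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $U$ has no atoms, so we may ignore endpoints. For (i), assume $0<|I|\le1$ and choose an integer $t\ge0$ with $2^{-t-1}<|I|\le2^{-t}$. Two dyadic intervals of length $2^{-t}$ cover $I$, and each has probability at most $2^{-ct}\le2|I|^c$.

For (ii), choose an integer $t\ge0$ with $2^{-t-1}<x\le2^{-t}$. Let $\pi$ be the probability that the first $t$ bits are zero. Applying (i) to the remaining bits gives $\Pr[U\in I]\le4\pi(2^t|I|)^c\le4\pi(|I|/x)^c$. On the other hand, $\Pr[U<x]\ge(1-a)\pi$.
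\end{proof}

\section{Public Randomness from an SV Source}

The next lemma supplies the public coins. It simulates any distribution well enough that small expectations remain small.

\begin{lemma}[cf.~\cite{DMOZ23}]\label{lem:condense}
There are constants $\kappa\in(0,1]$ and $C_0$, depending only on $\gamma$, such that the following holds. Let $R$ be a random variable with values in a measurable space $\mathcal R$, and let $\mathcal F$ be a finite family of measurable functions $\mathcal R\to[0,1]$. Then there are an integer $N$ and a map $h:\{0,1\}^N\to\mathcal R$ such that, for every $F\in\mathcal F$ and every source $\nu$,
\[
\E_{r\sim\nu}\big[F(h(r_1,\dots,r_N))\big]\le C_0\,\big(\E F(R)\big)^\kappa .
\]
\end{lemma}

\begin{proof}
Choose $q\ge1$ with $\rho:=a+a^q<1$, and let $\kappa=1/q$. Let the $2^N$ values of $h$ be independent copies of $R$. Fix $F\in\mathcal F$ and put $m=\E F(R)$.

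Give each leaf $v$ of the binary tree of depth $N$ the value $F(h(v))$. Give each internal node whose children have values $x,y$ the value
\[
g(x,y):=\max_{\lambda\in[1-a,a]}\big(\lambda x+(1-\lambda)y\big)=\frac{x+y}{2}+\frac\gamma2|x-y| .
\]
By induction, the value of the root bounds the expectation in the lemma for all sources at once. Let $X_t$ be the value of a node at height $t$, viewed as a random variable over the choice of $h$. Let $\Delta_t$ be the difference of two independent copies of $X_t$.

We have $|g(x,y)-g(x',y')|\le\max_{\lambda\in[1-a,a]}|\lambda(x-x')+(1-\lambda)(y-y')|$. Apply this to four independent copies of $X_t$. The differences $x-x'$ and $y-y'$ are then independent and symmetric. Condition on their absolute values, and call the larger one $s$ and the smaller one $s'$. With probability $1/2$ the signs agree (give zero a random sign), and the bound is $as+(1-a)s'$. Otherwise the bound is at most $as$. By convexity of $x\mapsto x^q$ and $1-a\le\rho$,
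\[
\E|\Delta_{t+1}|^q\le\tfrac12\E\big[as^q+(1-a)s'^q+a^qs^q\big]\le\tfrac\rho2\E[s^q+s'^q]=\rho\,\E|\Delta_t|^q .
\]
Since $\E|\Delta_0|^q\le\E|\Delta_0|\le2m$, it follows that $\E|\Delta_t|\le(2m\rho^t)^\kappa$. Hence
\[
\E X_N=m+\frac\gamma2\sum_{t<N}\E|\Delta_t|\le\frac{C_0}{2}m^\kappa
\]
for a constant $C_0$ depending only on $\gamma$. Moreover, $\E|X_N-\E X_N|\le\E|\Delta_N|\to0$ as $N\to\infty$. Thus $\Pr[X_N>C_0m^\kappa]\to0$ if $m>0$. If $m=0$, then $X_N=0$ almost surely. For large $N$, a union bound over $\mathcal F$ yields a suitable $h$.
\end{proof}

\section{The Robust Mechanism}

In this section we prove Theorem~\ref{thm:main}. We first use correlated sampling to turn a distribution into weights with a large coordinate (Lemma~\ref{lem:race}). We then show how to select from such weights using an SV source (Theorem~\ref{thm:select}).

\begin{defn}[Peaked Distribution]
For $\tau\in(0,1/2]$, a distribution $w$ on a finite set is \emph{$\tau$-peaked} if $\max_zw_z\ge2\tau$.
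\end{defn}

\subsection{From Distributions to Peaked Weights}

Let $L\ge2$ be an integer and let $\bot$ be a new symbol. For a nonzero vector $p\in[0,\infty)^Z$ and for $T\in(0,\infty)^Z$, define a distribution $w=W(p,T)$ on $Z\cup\{\bot\}$ by
\[
y_z=\frac{p_z}{T_z},\qquad u_z=\frac{y_z^2}{\|y\|_2^2},\qquad w_\bot=\frac{1}{1+(L\|u\|_\infty)^L},\qquad w_z=(1-w_\bot)u_z .
\]
The largest coordinate of $u$ belongs to the winner of the race. The symbol $\bot$ takes over when the race has too many near-winners.

\begin{lemma}\label{lem:race}
Let $p,p'$ be nonzero nonnegative vectors, and let $w=W(p,T)$ and $w'=W(p',T)$. For every $T$:
\begin{enumerate}
\item[(i)] $w$ is $\frac1{4L}$-peaked.
\item[(ii)] If $p\approx_\xi p'$, then $w\approx_{8L\xi}w'$.
\end{enumerate}
If $p$ is a distribution and the $T_z$ are independent rate-one exponential variables, then also:
\begin{enumerate}
\item[(iii)] $\E\,w(E\cup\{\bot\})\le2p(E)+4\cdot2^{-L/4}$ for every $E\subseteq Z$.
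\item[(iv)] $\E\|w-w'\|_1\le40L^2\|p-p'\|_1^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\|u\|_\infty\le1/L$, then $w_\bot\ge1/2$. Otherwise $1-w_\bot\ge1/2$, and some $w_z$ is at least $1/(2L)$.

(ii) We have $u\approx_{4\xi}u'$. Hence each of $w_\bot$ and $1-w_\bot=1/(1+(L\|u\|_\infty)^{-L})$ changes by a factor of at most $e^{4L\xi}$. Finally, $4L+4\le8L$.

(iii) Let $z^*,t^*$ be as in Section~\ref{sec:cs}, and put $x_z=(t^*y_z)^2\in[0,1]$. Then $x_{z^*}=1$ and $u=x/\|x\|_1$, so $w_z\le u_z\le x_z$ and $\|u\|_\infty=1/\|x\|_1$. Conditioned on $(z^*,t^*)$, the $x_z$ with $z\ne z^*$ are independent. Since the exponential density is at most one,
\[
\E[x_z\mid z^*,t^*]\le\int_0^\infty\Big(\frac{p_zt^*}{p_zt^*+t}\Big)^2dt=p_zt^*\qquad(z\neq z^*).
\]
Therefore $\E w_z\le\Pr[z^*=z]+p_z\E t^*=2p_z$.

To bound $w_\bot$, use $(3/2)^s\le1+s/2$ for $s\in[0,1]$. This gives $\E(3/2)^{\|x\|_1-1}\le\E e^{t^*/2}=2$. By Markov's inequality,
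\[
\Pr[\|x\|_1>L/2]\le3(2/3)^{L/2}\le3\cdot2^{-L/4}.
\]
When $\|x\|_1\le L/2$, we have $w_\bot\le2^{-L}$. Thus $\E w_\bot\le4\cdot2^{-L/4}$.

(iv) For $d\ge0$ we have $\E\min\{1,d^2/T_z^2\}\le\int_0^\infty\min\{1,d^2/t^2\}\,dt=2d$. Summing over $z$ gives
\[
\E\min\{1,\|y-y'\|_2^2\}\le2\|p-p'\|_1 .
\]
By the Cauchy--Schwarz inequality and $\|y\|_2\ge1/t^*$,
\[
\|u-u'\|_1\le2\Big\|\frac{y}{\|y\|_2}-\frac{y'}{\|y'\|_2}\Big\|_2\le\frac{4\|y-y'\|_2}{\|y\|_2}\le4t^*\|y-y'\|_2 .
\]
As also $\|u-u'\|_1\le2$, we get $\|u-u'\|_1\le4(1+t^*)\min\{1,\|y-y'\|_2\}$. Since $\E(1+t^*)^2=5$, Cauchy--Schwarz yields $\E\|u-u'\|_1\le13\|p-p'\|_1^{1/2}$. The function $s\mapsto1/(1+(Ls)^L)$ is $L^2$-Lipschitz on $[0,\infty)$. Hence
\[
\|w-w'\|_1\le2|w_\bot-w'_\bot|+\|u-u'\|_1\le3L^2\|u-u'\|_1,
\]
and the claim follows.
\end{proof}

\subsection{From Peaked Weights to Robust Selection}

The following theorem is the main technical step. Its bounds do not depend on the number of candidates.

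\begin{theorem}\label{thm:select}
Let $\Lambda$ be a finite set, let $\tau\in(0,1/2]$, and let $K=3\bar c$. There is a procedure $\Sel(w;r)$ with values in $\Lambda$ such that the following hold for every source and all $\tau$-peaked distributions $w,w'$ on $\Lambda$. In (ii) and (iii), the two runs use the same coins.
\begin{enumerate}
\item[(i)] (Accuracy) $\Pr[\Sel(w)\in E]\le2\,(w(E)/\tau)^{c/2}$ for every $E\subseteq\Lambda$.
\item[(ii)] (Consistency) If $w\approx_\xi w'$, then for every $z\in\Lambda$,
\[
\Pr[\Sel(w)=z,\ \Sel(w')\ne z]\le O(\tau^{-K-2}\xi^c)\cdot\Pr[\Sel(w)=z].
\]
\item[(iii)] (Continuity) $\Pr[\Sel(w)\ne\Sel(w')]\le O\big(\tau^{-2}\|w-w'\|_1^{c/8}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an order on $\Lambda$. Let $\alpha=2K/c$, and let $b=O(1)$ be a positive integer with $C_02^{-b\kappa}\le1/2$, where $C_0,\kappa$ are from Lemma~\ref{lem:condense}.

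We use hash functions $H_j:\Lambda\to\{0,1\}^{2j+b}$ for $j\ge1$. When $4^j\ge|\Lambda|$, let $H_j$ be a fixed injection. The tuple of the remaining hash functions ranges over a finite set. Apply Lemma~\ref{lem:condense} to the uniform distribution on this set, with $\mathcal F$ the family of all indicator functions, and call the resulting map $h_{\rm hash}$. Algorithm~\ref{alg:select} presents $\Sel$.

\begin{algorithm}[ht]
\caption{Robust Selection $\Sel(w;r)$.}\label{alg:select}
\begin{algorithmic}[1]
\STATE Apply $h_{\rm hash}$ to the first bits of $r$ to obtain the hash functions.
\STATE Read bits until a $1$ appears. Let $J\ge1$ be the number of bits read in this step.
\STATE Read a string $\sigma$ of $2J+b$ bits. Let $S=H_J^{-1}(\sigma)$ and $\eta=2^{-\alpha J}$.
\STATE Let $\phi_w(z)=0$ for $z\notin S$. For $z\in S$, let
\[
m_w(z)=\frac{w_z}{w(S\setminus\{z\})+4^{-J}},\qquad \phi_w(z)=\min\big\{1,\ \eta\,(m_w(z)^\alpha-1)_+\big\}.
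\]
\STATE Let $U\in[0,1]$ be the number whose binary expansion consists of the remaining bits.
\STATE Let $\Test(w)$ be the element $z$ with $U<\phi_w(z)$, or ``none'' if there is no such element.
\STATE Let $\Back(w)$ be the first $z\in\Lambda$ with $w_z\ge\tau(1+U)$.
\STATE Output $\Test(w)$ unless it is ``none'', in which case output $\Back(w)$.
\end{algorithmic}
\end{algorithm}

By the definition of $\phi_w$,
\begin{equation}\label{eq:positive}
\phi_w(z)>0\quad\Longrightarrow\quad z\in S\ \text{ and }\ w_z>w(S\setminus\{z\})+4^{-J}.
\end{equation}
Thus at most one $z$ has $\phi_w(z)>0$, and $\Test(w)$ is well defined. So is $\Back(w)$, because $w$ is $\tau$-peaked. The number $U$ has no atoms and is compared with finitely many thresholds, so finitely many of its bits suffice almost surely.

Lines 1--3 do not depend on $w$. Hence runs on the same coins share $J$, $S$ and $U$. Conditioned on the bits read in these lines, Lemma~\ref{lem:interval} applies to $U$. Finally, $\Pr[J>t]\le2\cdot2^{-ct}$ for all real $t$, and so
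\begin{equation}\label{eq:level}
\Pr[4^{-J}<x]\le2x^{c/2}\qquad\text{for all }x\ge0 .
\end{equation}

\paragraph{(Accuracy Analysis)}
The claim is trivial if $w(E)\ge\tau$. Otherwise $\Back(w)\notin E$. By~\eqref{eq:positive}, $\Test(w)\in E$ requires $4^{-J}<w(E)$. Now (i) follows from~\eqref{eq:level}.

\paragraph{(Consistency Analysis)}
We first show that no source can suppress a candidate by more than a fixed power of its weight.

\begin{lemma}\label{lem:floor}
For every $z\in\Lambda$, we have $\Pr[\Test(w)=z]\ge\Omega(w_z^K)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Assume $w_z>0$, and let $j=\lceil\log_2(4/w_z)\rceil$. Then $4\cdot2^{-j}\le w_z\le8\cdot2^{-j}$. Call $H_j$ \emph{good} if the elements $z'\ne z$ with $H_j(z')=H_j(z)$ have total weight at most $4^{-j}$. An injection is good. For a uniformly random function, this total weight has mean at most $4^{-j}2^{-b}$, so the function is good except with probability $2^{-b}$. By the choice of $b$, Line 1 produces a good $H_j$ with probability at least $1/2$ under every source.

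Conditioned on the bits of Line 1, we have $J=j$ and $\sigma=H_j(z)$ with probability at least $2^{-\bar c(3j+b)}=\Omega(w_z^K)$. If this happens and $H_j$ is good, then
\[
m_w(z)\ge\frac{4\cdot2^{-j}}{2\cdot4^{-j}}=2^{j+1},\qquad\text{so}\qquad\eta\,(m_w(z)^\alpha-1)\ge2^\alpha-1\ge1 .
\]
Thus $\phi_w(z)=1$, and $\Test(w)=z$ almost surely.
\end{proof}

We use this lower bound to absorb the additive error of the test.

\begin{lemma}\label{lem:test}
If $w\approx_\xi w'$, then for every $z\in\Lambda$,
\[
\Pr[\Test(w)=z,\ \Test(w')\ne z]\le O(\xi^c)\cdot\Pr[\Test(w)=z].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Condition on the bits read in Lines 1--3, and write $\phi=\phi_w(z)$ and $\phi'=\phi_{w'}(z)$. The event in question is $\phi'\le U<\phi$. We claim that, under this conditioning,
\begin{equation}\label{eq:cond}
\Pr[\phi'\le U<\phi]\le O(\xi^c)\big(\Pr[U<\phi]+4w_z^K\big).
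\end{equation}
We may assume $\phi>\phi'$. Then~\eqref{eq:positive} gives $z\in S$ and $4^{-J}<w_z$. By our choice of $\alpha$, it follows that $\eta^c=(4^{-J})^K\le w_z^K$.

The number $\phi+\eta$ is $\eta\,m_w(z)^\alpha$ clamped to the interval $[\eta,1+\eta]$, and likewise for $\phi'+\eta$. Since $m_{w'}(z)\ge e^{-2\xi}m_w(z)$, we get $\phi'+\eta\ge e^{-2\alpha\xi}(\phi+\eta)$. Therefore
\[
\phi-\phi'\le2\alpha\xi(\phi+\eta)\le4\alpha\xi\max\{\phi,\eta\}.
\]
Apply Lemma~\ref{lem:interval}(ii) with $x=\max\{\phi,\eta\}$, and then Lemma~\ref{lem:interval}(i):
\[
\Pr[\phi'\le U<\phi]\le O(\xi^c)\Pr[U<\max\{\phi,\eta\}]\le O(\xi^c)\big(\Pr[U<\phi]+4\eta^c\big).
\]
This proves~\eqref{eq:cond}. Averaging over Lines 1--3 bounds the probability in the lemma by
\[
O(\xi^c)\big(\Pr[\Test(w)=z]+4w_z^K\big).
\]
By Lemma~\ref{lem:floor}, the second summand is at most a constant times the first.
\end{proof}

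Sum Lemma~\ref{lem:test} over $z$, and do the same with $w$ and $w'$ exchanged. For $w\approx_\xi w'$, this gives
\begin{equation}\label{eq:testtotal}
\Pr[\Test(w)\ne\Test(w')]\le O(\xi^c).
\end{equation}

Next consider $\Back$, for arbitrary $\tau$-peaked $w,w'$. Its two values can differ only if $\tau(1+U)$ lies between $w_z$ and $w'_z$ for some $z$. Such a $z$ has $\max\{w_z,w'_z\}\ge\tau$, and at most $2/\tau$ elements have this property. Each of them confines $U$ to an interval of length at most $\|w-w'\|_\infty/\tau$. By Lemma~\ref{lem:interval}(i),
\begin{equation}\label{eq:back}
\Pr[\Back(w)\ne\Back(w')]\le8\tau^{-2}\|w-w'\|_\infty^c .
\end{equation}

We can now prove (ii). Suppose first that $w_z<\tau$. Then $\Sel(w)=z$ holds exactly when $\Test(w)=z$. Also, $\Test(w')=z$ implies $\Sel(w')=z$. So Lemma~\ref{lem:test} gives the claim.

Suppose instead that $w_z\ge\tau$. The relation $w\approx_\xi w'$ implies $\|w-w'\|_\infty\le\xi$. By~\eqref{eq:testtotal} and~\eqref{eq:back}, the two outputs differ with probability $O(\tau^{-2}\xi^c)$. By Lemma~\ref{lem:floor}, $\Pr[\Sel(w)=z]\ge\Omega(\tau^K)$. These two bounds give the claim.

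\paragraph{(Continuity Analysis)}
Let $\Delta=\|w-w'\|_1$, and assume $\Delta>0$. Condition on Lines 1--3. For $z\in S$, the numerator of $m_w(z)$ is at most $1$ and the denominator is at least $4^{-J}$. Hence $|m_w(z)-m_{w'}(z)|\le16^J\Delta$.

The function $m\mapsto\min\{1,\eta(m^\alpha-1)_+\}$ is $2\alpha$-Lipschitz. Indeed, where it is not constant, we have $m\ge1$ and $\eta m^\alpha\le2$. Thus $|\phi_w(z)-\phi_{w'}(z)|\le2\alpha16^J\Delta$ for every $z$.

The two tests differ only if $U$ lies between $\phi_w(z)$ and $\phi_{w'}(z)$ for some $z$ at which one of these is positive. There are at most two such $z$. By Lemma~\ref{lem:interval}(i), the conditional probability that the tests differ is $O((16^J\Delta)^c)$. This is $O(\Delta^{c/2})$ unless $4^{-J}<\Delta^{1/4}$, an event of probability at most $2\Delta^{c/8}$ by~\eqref{eq:level}. Adding~\eqref{eq:back} and using $\Delta\le2$ proves (iii).
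\end{proof}

\subsection{From Robust Selection to Robust DP}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil C_1\ell\rceil$ and $\tau=1/(4L)$. Here $C_1$ is a sufficiently large constant depending on $\gamma$, and $C$ is sufficiently large in terms of $\gamma$ and $C_1$. Since $\ell\ge2$ and $\beta\le1/2$, constant factors can be absorbed by increasing $C$.

Let $p^D$ be the distribution of $\M(D)$ under uniform coins. For each ordered pair $(D,D')$ of neighbors, define $p^{D,D'}$ by clamping each $p^D_z$ to the interval $[e^{-\eps_0}p^{D'}_z,\,e^{\eps_0}p^{D'}_z]$. Then $p^{D,D'}\approx_{\eps_0}p^{D'}$, and in particular $p^{D,D'}$ is nonzero. By the privacy of $\M$,
\begin{equation}\label{eq:clamp}
\|p^D-p^{D,D'}\|_1=\sum_z\big(p^D_z-e^{\eps_0}p^{D'}_z\big)_++\sum_z\big(e^{-\eps_0}p^{D'}_z-p^D_z\big)_+\le2\delta_0 .
\end{equation}

Apply Lemma~\ref{lem:condense} to the coins $T$ of the exponential race and to the finite family of functions
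\[
T\mapsto W(p^D,T)(E\cup\{\bot\}),\qquad T\mapsto\tfrac12\big\|W(p^D,T)-W(p^{D,D'},T)\big\|_1,
\]
where $D$ ranges over datasets, $E$ over subsets of $Z$, and $D'$ over neighbors of $D$. Let $N$ and $h$ be the resulting integer and map. Algorithm~\ref{alg:main} presents $\M'$.

\begin{algorithm}[ht]
\caption{Robust Mechanism $\M'(D;r)$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $T=h(r_1,\dots,r_N)$.
\STATE Run $\Sel$ on $W(p^D,T)$ using the remaining bits, with $\Lambda=Z\cup\{\bot\}$ and parameter $\tau$.
\STATE Output the result, replacing $\bot$ by a fixed element of $Z$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:race}(i), all weight vectors below are $\tau$-peaked. Fix a source. Conditioned on its first $N$ bits, the rest is a source, so Theorem~\ref{thm:select} applies conditionally.

\paragraph{(Privacy Analysis)}
Fix neighbors $D,D'$. Write $w=W(p^D,T)$, $\hat w=W(p^{D,D'},T)$ and $w'=W(p^{D'},T)$. By Lemma~\ref{lem:race}(ii), $\hat w\approx_{8L\eps_0}w'$ for every $T$. Theorem~\ref{thm:select}(ii), averaged over the first $N$ bits, gives for every $z\in\Lambda$
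\[
\Pr[\Sel(w')=z]\ge(1-\theta)\Pr[\Sel(\hat w)=z],\qquad\text{where }\theta=O(L^{K+3}\eps_0^c)\le\eps/2 .
\]
The last inequality holds because $\eps_0^c=\eps/\ell^{cC}$ and $C$ is large.

Next, Lemma~\ref{lem:race}(iv), inequality~\eqref{eq:clamp} and the choice of $h$ show that $\E\|w-\hat w\|_1\le O((L^2\delta_0^{1/2})^\kappa)$ under our source. By Theorem~\ref{thm:select}(iii) and Jensen's inequality,
\[
\Pr[\Sel(w)\ne\Sel(\hat w)]\le O\big(L^3\delta_0^{\kappa c/16}\big)\le\delta .
\]
This includes the case $\delta=0$, in which $w=\hat w$. Since $1/(1-\eps/2)\le e^\eps$, every $E\subseteq\Lambda$ satisfies
\[
\Pr[\Sel(w)\in E]\le\Pr[\Sel(\hat w)\in E]+\delta\le e^\eps\Pr[\Sel(w')\in E]+\delta .
\]
The last line of Algorithm~\ref{alg:main} is deterministic post-processing. Hence $\M'$ is $(\eps,\delta)$-DP under our source.

\paragraph{(Accuracy Analysis)}
Suppose that $p^D(E)\le\beta^C$, and let $w=W(p^D,T)$. By Lemma~\ref{lem:race}(iii) and the choice of $h$, we have $\E\,w(E\cup\{\bot\})\le O((\beta^C+2^{-L/4})^\kappa)$ under our source. By Theorem~\ref{thm:select}(i) and Jensen's inequality,
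\[
\Pr[\M'(D)\in E]\le\Pr[\Sel(w)\in E\cup\{\bot\}]\le O(L)\cdot2^{-L\kappa c/8}+O(L)\cdot\beta^{C\kappa c/2}.
\]
The first term is at most $\beta/2$ by the choice of $C_1$. The second is at most $\beta/2$ by the choice of $C$.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that SV randomness supports all of central DP on finite domains, and that its cost is the replacement of $\eps$ by $\eps^{1/c}$. Several questions remain.

Our transformation is not efficient. It uses the whole output distribution of $\M$ and a non-explicit condenser. It would be useful to have polynomial-time robust mechanisms with the same guarantees for specific tasks, starting with $d$ counting queries.

Theorems~\ref{thm:main} and~\ref{thm:converse} differ by a factor of $\log^{O(1)}(1/\beta)$ in the privacy parameter. In our proof, this factor comes from races with many near-winners. We do not know whether it is necessary.

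Finally, we considered a curator who produces one output. Since robust DP does not compose, our results do not cover an analyst who asks queries adaptively, or the local model in which each user has a separate source.

\appendix

\section{Lower Bounds}

In this section we prove Theorem~\ref{thm:converse}. We need the following reverse H\"older inequality. Closely related extremal bounds for events under SV sources appear in~\cite{BEG17}. Call a function on $\{0,1\}^{\mathbb N}$ \emph{finitely determined} if $\mu$-almost every sequence has a prefix on all of whose extensions the function takes the same value.

\begin{lemma}\label{lem:holder}
Let $G\ge0$ be bounded, measurable and finitely determined. Then
\[
\sup_\nu\E_\nu G\ge\big(\E_\mu G^{1/c}\big)^c,
\]
where the supremum is over all sources.
\end{lemma}

\begin{proof}
Suppose first that $G$ depends only on the first $t$ bits. We use induction on $t$; the case $t=0$ is trivial. Let $x\ge y$ be the conditional $\mu$-expectations of $G^{1/c}$ given the two values of the first bit. Give probability $a$ to the value corresponding to $x$. By the induction hypothesis, $\sup_\nu\E_\nu G\ge ax^c+(1-a)y^c$. By concavity and $x\ge y$,
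\[
(x+y)^c-x^c\le(2y)^c-y^c=\frac{1-a}{a}\,y^c .
\]
Hence $ax^c+(1-a)y^c\ge a(x+y)^c=(\frac{x+y}2)^c$, as required.

In general, let $G_t$ equal $G$ wherever the first $t$ bits determine $G$, and $0$ elsewhere. Then $G_t\le G$, and $G_t$ increases to $G$ $\mu$-almost everywhere. Apply the first case to $G_t$ and let $t\to\infty$.
\end{proof}

We also use an observation from~\cite{RVW04}: any distribution whose density with respect to $\mu$ lies in $[1-\gamma,1+\gamma]$ is a source. Indeed, the probabilities of the two one-bit extensions of any prefix are then within a factor $\frac{1+\gamma}{1-\gamma}=\frac a{1-a}$ of each other.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\M$ be robustly $(\eps,\delta)$-DP, and let $\lambda=e^\eps-1\le2\eps$. We may assume $\lambda,\delta\le\gamma/32$. Otherwise the theorem holds for large $C$, because $\mu$ is itself a source.

Fix neighbors $D,D'$ and a set $E$ of outputs. Let $A$ and $A'$ be the sets of sequences on which $\M(D;r)$ and $\M(D';r)$, respectively, halt with an output in $E$. Let $F=\ind_A-\ind_{A'}$.

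Call a prefix $v$ \emph{critical} if $\mu(A\setminus A'\mid v)\ge1/4$ and no shorter prefix of $v$ has this property. Let $S$ be the set of sequences that have a critical prefix, and let $B=(A\cup A')\setminus S$. Once both runs have halted, the conditional probability of $A\setminus A'$ is $0$ or $1$ and never changes again. Hence $\ind_S$ and $\ind_B$ are finitely determined. For the same reason, up to $\mu$-null sets,
\begin{equation}\label{eq:incl}
A\setminus A'\subseteq S\qquad\text{and}\qquad B\subseteq A'.
\end{equation}

Let $v$ be critical, and put $t=\mu(A\setminus A'\mid v)$. If $v$ is nonempty, then $t<1/2$, because one uniform bit at most doubles a conditional probability. If $v$ is empty, then $t\le3/4$, because otherwise $\mu(A)-\mu(A')>1/2>\lambda+\delta$. Conditioned on $v$, the function $F$ equals $1$ with probability $t$ and is at most $0$ otherwise. Therefore
\[
\Var_\mu(F\mid v)\ge t(1-t)\ge3/16 .
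\]

Now let $\nu$ be any source. Define $\nu_+$ and $\nu_-$ as follows. Both follow $\nu$ until a critical prefix $v$ is reached. They then draw the remaining bits with density $1\pm\frac\gamma2(F-\E_\mu[F\mid v])$ with respect to the uniform distribution. These densities lie in $[1-\gamma,1+\gamma]$, so $\nu_+$ and $\nu_-$ are sources. They agree with $\nu$ outside $S$. Conditioned on $v$, they give $F$ the mean $\E_\mu[F\mid v]\pm\frac\gamma2\Var_\mu(F\mid v)$. Thus
\[
\E_{\nu_+}F-\E_{\nu_-}F\ge\frac{3\gamma}{16}\,\nu(S).
\]
On the other hand, privacy under $\nu_+$ and under $\nu_-$ gives
\[
\E_{\nu_+}F-\E_{\nu_-}F\le\lambda\,\nu_+(A')+\lambda\,\nu_-(A)+2\delta\le2\lambda\big(\nu(S)+\nu(B)\big)+2\delta .
\]
Put $\lambda'=16\lambda/\gamma\le1/2$ and $\delta'=16\delta/\gamma\le1/2$. Since $2\lambda\le\gamma/16$, the last two displays imply
\[
\nu(S)\le\lambda'\nu(B)+\delta'\qquad\text{for every source }\nu .
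\]

Consider the nonnegative function $G=\lambda'+\ind_S-\lambda'\ind_B$. We have just shown that $\E_\nu G\le\lambda'+\delta'$ for every source. Let $s=1/c>1$. By Lemma~\ref{lem:holder} and $(1+\lambda')^s\ge1+\lambda'^s$,
\[
(\lambda'+\delta')^s\ge\E_\mu G^s=(1+\lambda')^s\mu(S)+\lambda'^s\big(1-\mu(S)-\mu(B)\big)\ge\mu(S)+\lambda'^s\big(1-\mu(B)\big).
\]
As $\lambda'+\delta'\le1$, we have $(\lambda'+\delta')^s-\lambda'^s\le s\delta'$. Hence $\mu(S)\le\lambda'^s\mu(B)+s\delta'$. Combining this with~\eqref{eq:incl},
\[
\mu(A)\le\mu(A')+\mu(S)\le\big(1+\lambda'^{1/c}\big)\mu(A')+\delta'/c\le e^{C\eps^{1/c}}\mu(A')+C\delta . \qedhere
\]
\end{proof}

\section{Implications for Sample Complexity}

A \emph{task} has a finite record domain and a finite output set. A dataset consists of $n$ records, and neighboring datasets differ in one record. A \emph{worst-case} task specifies the valid outputs for each dataset. A \emph{statistical} task specifies the valid outputs for each distribution in some family. In that case the records are drawn i.i.d.\ from the distribution, independently of the coins.

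\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
For the first inequality, run a robust mechanism on uniform coins. Its failure probability is at most $\beta$ because $\mu$ is a source, and Theorem~\ref{thm:converse} gives the privacy bound.

For the second inequality, let $C'$ be the constant of Theorem~\ref{thm:main}, and take $C\ge2C'+2$. Let $\M$ be a mechanism that attains the right-hand side. Since $\log_2(4/\beta)\le\ell^2$, Theorem~\ref{thm:main} applies to $\M$ with $\beta/2$ in place of $\beta$. It yields a robustly $(\eps,\delta)$-DP mechanism $\M'$ on the same number of records.

The failure probability of $\M$ is at most $\beta^C\le(\beta/2)^{C'+1}$. For a worst-case task, this completes the proof. For a statistical task, apply Markov's inequality. With probability at least $1-\beta/2$ over the dataset, the conditional failure probability of $\M$ is at most $(\beta/2)^{C'}$. On each such dataset, $\M'$ fails with probability at most $\beta/2$ under every source. Its total failure probability is therefore at most $\beta$.
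\end{proof}

Each entry in the last column of Table~\ref{tab:summary} follows by substituting the bound to its left into Corollary~\ref{cor:tasks}. The upper bounds for uniform coins hold for every constant failure probability, and replacing $\delta$ by $(\delta/\ell)^C$ changes $\log(1/\delta)$ by only a constant factor. For PAC learning with approximate DP, the linear dependence on $1/\eps$ comes from running the learner of~\cite{GGKM21} at constant $\eps$ on a random subsample~\cite{KLNRS11}. Sharper bounds in terms of the Littlestone dimension, such as that of Moran and Yan~\cite{MY26}, transfer in the same way.

\end{document}
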